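# The Confidence Correcting Algorithm Converges Geometrically to the Maximum Likelihood Markov Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Confidence Correcting Algorithm of von Hasseln and Martignon adapts a distribution $\mu_0$ to a finite graph whose vertices take finitely many states. We prove that, for every $\mu_0$ (zeros allowed) and every strictly positive selection probability, it converges geometrically to the unique locally Markov distribution $\pi$ minimizing $D(\mu_0\|\pi)$. We also determine the worst-case asymptotic rate.

For strictly positive $\mu_0$, the number of steps needed for a given accuracy is polynomial in $1/\min\mu_0$. The exponent is explicit, though very large, and depends only on the number of configurations. We characterize the strictly positive time-dependent selection rules that succeed from every strictly positive start. For binary networks of bounded degree with sufficiently small initial correlations, $O(N\log N)$ uniformly selected steps suffice on $N$ vertices, and this order is optimal.

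KEYWORDS: Markov networks, confidence numbers, relative entropy, nonlinear Markov chains, persistence, Farey fractions.

## 0 INTRODUCTION

Conditional probabilities collected from experts or experiments rarely belong to a single Markov network on the graph one wishes to use. Von Hasseln and Martignon [7] proposed to repair them with a Gibbs sampler that recomputes its own transition probabilities after every step. Their main result, Theorem 3 of [7], states that this Confidence Correcting Algorithm (CCA) converges to some Markov network. They assert without proof that the limit minimizes relative entropy, and they conjecture from simulations that it is closest to the starting distribution. Their convergence argument leaves its estimate (14) and the strict positivity of the limit unproved, and we do not use it.

We prove convergence from every starting distribution, identify the limit, and bound the speed. This settles the conjecture when distance is measured by $D(\mu_0\|\cdot)$. With the arguments in the other order it is false.

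For strictly positive $\mu_0$ the limit is the classical maximum likelihood fit, which iterative proportional fitting also computes [3, 9]. That procedure preserves the Markov property and adjusts the clique marginals, whereas the CCA does the reverse. The Gaussian counterpart of the CCA is neighbourhood coordinate descent [8]. Gaussian entropy tends to $-\infty$ at singular covariances, which keeps the iterates away from them. Discrete entropy gives no such protection, and this is the main difficulty. Related dynamics are Gibbs samplers with fixed incompatible conditionals [13] and nonlinear Ising dynamics with a prescribed interaction [1].

The same boundary difficulty underlies the global attractor problem for reaction networks, recently treated in [2, 11, 12]. Those theorems concern differential equations whose rates are constant, or bounded above and away from zero. The CCA runs in discrete time, and its rates have no a priori bounds. We borrow the trapping principle of OpenAI [12] and replace its compactness argument by an explicit construction, from which our quantitative bounds follow.

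Section 1 describes the correction step and shows that the iterates stay away from the boundary. Section 2 contains the main theorem. Section 3 treats weakly correlated networks with many vertices. Section 4 gives examples that mark the limits of these results.

## 1 Correction steps in Markov networks

Let $G$ be a graph on $\Lambda=\{1,\dots,N\}$, and let $N_i$ be the set of neighbors of $i$. Vertex $i$ has a finite set $\Omega_i$ of at least two states. Put $\Omega=\prod_i\Omega_i$ and $d=|\Omega|$, and let $x_i$ be the $i$th coordinate. We write $H$ for entropy, $D(\mu\|\nu)=\sum\mu\log(\mu/\nu)$ for relative entropy, and $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product. Throughout,

$$Q=32^{\,2^d-1},\qquad K=4Q^3 .$$

### 1.1 The algorithm

Given a vertex $i$, write a configuration as $(a,b,c)$, where $a$ is the state of $i$, $b$ the state of $N_i$, and $c$ the state of the remaining vertices. Redrawing $x_i$ from its conditional law given its neighbors turns a distribution $\mu$ into

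$$T_i\mu(a,b,c)=\frac{\mu(a,b)\,\mu(b,c)}{\mu(b)} ,\tag{1}$$

read as $0$ when $\mu(b)=0$.

**Definition 1** *A distribution $\nu$ is a Markov network on $G$ if $T_i\nu=\nu$ for every $i$.*

This is the local Markov property. Unlike [7], we allow zeros. For strictly positive $\nu$, the Hammersley–Clifford theorem [9, Section 3.2] says that this property is equivalent to each of the following:

- any two nonadjacent vertices are independent given all the others;
- $\log\nu$ is a sum of functions that each depend on one clique.

With zeros these notions differ [5].

**Definition 2** *Given a distribution $\mu_0$ on $\Omega$ and selection probabilities $p_0,p_1,\dots$ on $\Lambda$, the CCA is the sequence*

$$\mu_{n+1}=\sum_{i\in\Lambda}p_n(i)\,T_i\mu_n .\tag{2}$$

In [7], $p_n=p$ is constant and strictly positive, and $\mu_0$ is the invariant vector of the updating matrix built from the confidence numbers. Then (2) is the sequence in their Theorem 3.

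Call $S\subset\Omega$ **$i$-closed** if, for each $b$, the set $\{(a,c):(a,b,c)\in S\}$ is a Cartesian product. An **$i$-square in $S$** is a vector

$$v=\mathbf 1_{(a,b,c)}+\mathbf 1_{(a',b,c')}-\mathbf 1_{(a',b,c)}-\mathbf 1_{(a,b,c')},\qquad a\ne a',\ c\ne c',$$

whose four configurations lie in $S$. Let $V_i(S)\subset\mathbb R^S$ be the span of these vectors. Logarithms of distributions are always taken on their supports.

**Lemma 1**

1. *The support of $T_i\mu$ is the smallest $i$-closed set containing $\operatorname{supp}\mu$. The map $T_i$ is idempotent and preserves all clique marginals.*
2. *Let $S$ be $i$-closed. If $\operatorname{supp}\mu\subset S$, then $T_i\mu-\mu\in V_i(S)$. If $\operatorname{supp}\nu=S$ and $T_i\nu=\nu$, then $\log\nu\perp V_i(S)$.*
3. *If $T_i\nu=\nu$ and $\operatorname{supp}\mu\subset\operatorname{supp}\nu$, then $\langle T_i\mu-\mu,\log\nu\rangle=0$ and*

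$$D(\mu\|\nu)-D(T_i\mu\|\nu)=H(T_i\mu)-H(\mu)=D(\mu\|T_i\mu)=:I_i(\mu).\tag{3}$$

PROOF: For each $b$, formula (1) replaces the matrix $\mu(\cdot,b,\cdot)$ by the nonnegative matrix of rank at most one with the same row and column sums. Every clique lies in $\Lambda\setminus\{i\}$ or in $N_i\cup\{i\}$. This gives part 1.

Matrices with zero row and column sums are spanned by squares. The logarithm of a positive matrix of rank one is a function of the row plus a function of the column. This gives part 2.

The orthogonality in part 3 follows, and with it the first equality in (3). The second is the case $\nu=T_i\mu$. $\square$

The function $I_i$ is a conditional mutual information. It is continuous and vanishes exactly when $T_i\mu=\mu$. Concavity of $H$ gives

$$H(\mu_{n+1})-H(\mu_n)\ \ge\ \sum_i p_n(i)\,I_i(\mu_n).\tag{4}$$

Entropy growth and conserved marginals do not determine the limit. On a cycle of six vertices, consider the law of $(s,t,st,s,t,st)$, where $s,t$ are independent fair signs. Each vertex is the product of its two neighbors, so this law is fixed by every $T_i$. Yet it has the same clique marginals as the uniform distribution. We must show that a strictly positive start cannot approach such a point.

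### 1.2 A convex function with rational slopes

Lemma 2 is modelled on the affine approximation lemma of [12]. There, compactness yields a minimum of affine functions whose active slopes approximate the rescaled logarithm of the argument on a box. Our version is explicit and holds on the whole positive orthant. The use of Diophantine approximation to respect small integer relations is familiar from Frank and Tardos [4].

Write $q(r)$ for the least common denominator of a rational vector $r$.

**Lemma 2** *Let $1\le \ell\le d$ and $M\ge Q^3$. There are a set $\mathcal R\subset\mathbb Q^\ell$, on which $q(r)\le Q$, and a function $\psi:\mathcal R\to\mathbb R$ with the following property. For every $y\in(0,\infty)^\ell$ the maximum*

$$\Phi(y)=\max_{r\in\mathcal R}\big(\langle r,y\rangle-\psi(r)\big)$$

*is attained, and every maximizer $r$ satisfies*

$$\big\|M^{-1}\log y-r\big\|_\infty\le\frac1{16\,q(r)} .\tag{5}$$

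PROOF: Put $L_j=32^{2^{\ell-j}}$ for $1\le j\le\ell$, and $\eta=Q^{-2}$. Then

$$L_j=32\,L_{j+1}\cdots L_\ell,\qquad L_1\cdots L_\ell\le Q,\qquad e^{M\eta}\ge Q^3\ge d/\eta\ge 2d .$$

For rationals $t_1\ge\dots\ge t_\ell$, let $q_0=1$ and $q_j=q(t_1,\dots,t_j)$. Call $t$ *admissible* if $q_j/q_{j-1}\le L_j$ for all $j$. In that case put

$$w_j=\frac1{L_jq_j},\qquad \psi(t)=\sum_{j=1}^\ell e^{M(t_j-w_j)} .$$

Let $\mathcal R$ consist of all permutations of admissible vectors, and extend $\psi$ symmetrically. The set $\mathcal R$ lies in a lattice, and

$$\langle r,y\rangle-\psi(r)\le\sum_k\big(r_ky_k-e^{M(r_k-1)}\big)\longrightarrow-\infty\qquad(\|r\|\to\infty).$$

Hence the maximum is attained.

If $r$ is a maximizer, then $r_k>r_l$ implies $y_k\ge y_l$, since otherwise exchanging $r_k$ and $r_l$ would increase the value. We may therefore number the coordinates so that $r=t$ is admissible and $y_1\ge\dots\ge y_\ell$. Write $y_j=e^{M\theta_j}$. We prove by induction on $j$ that

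$$|\theta_j-t_j|\le 2w_j .\tag{6}$$

This implies (5), because $L_jq_j=32L_{j+1}\cdots L_\ell\, q_j\ge32q_\ell$.

Fix $j$. Let $F$ be the set of rationals $s$ for which $q_{j-1}s$ has reduced denominator $g(s)\le L_j$, and put $w(s)=1/(L_jq_{j-1}g(s))$. Then $t_j\in F$ and $w(t_j)=w_j$. Also $t_{j-1}\in F$ if $j>1$.

The set $q_{j-1}F$ is the Farey sequence of order $L_j$, extended periodically. Consecutive Farey fractions with denominators $g,g'$ differ by $1/(gg')$, and $g+g'>L_j$ [6, Chapter III]. Thus consecutive elements $s<s'$ of $F$ satisfy

$$\eta\ \le\ w(s),\,w(s')\ \le\ s'-s\ \le\ w(s)+w(s')\ \le\ 1 .\tag{7}$$

Let $s\in F$, with $s\le t_{j-1}$ if $j>1$. The vector $(t_1,\dots,t_{j-1},s,\dots,s)$ is admissible. Its terms in $\psi$ with index $k\ge j$ are at most $e^{M(s-w(s))}$, since $L_k\le L_j$. Comparing it with the maximizer $t$ gives

$$e^{M(t_j-w_j)}+\sum_{k\ge j}(s-t_k)\,y_k\ \le\ d\,e^{M(s-w(s))}.\tag{8}$$

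For the lower bound in (6), let $s$ be the predecessor of $t_j$ in $F$. By (7), $s-w(s)\le t_j-w_j-\eta$, so the right side of (8) is at most $\frac12e^{M(t_j-w_j)}$. Moreover $(t_k-s)y_k\le y_j$ for $k\ge j$. Hence

$$y_j\ge \frac{e^{M(t_j-w_j)}}{2d}\ge e^{M(t_j-2w_j)} .$$

For the upper bound, suppose first that $j>1$ and $t_j=t_{j-1}$. Then $w_{j-1}\le w_j$, and induction gives $\theta_j\le\theta_{j-1}\le t_j+2w_j$.

Otherwise the successor $s$ of $t_j$ in $F$ is allowed in (8). By (7), the left side of (8) is at least $\eta y_j$, and $s-w(s)\le t_j+w_j$. Hence

$$y_j\le (d/\eta)\,e^{M(t_j+w_j)}\le e^{M(t_j+2w_j)}.\qquad\square$$

### 1.3 Stability

Let $S=\operatorname{supp}\mu_0$, and let $J$ be the set of vertices $i$ for which $S$ is $i$-closed. If $\mu_0$ is strictly positive, then $J=\Lambda$. Define the **inconsistency** of $\mu_0$ by

$$R=\max\{|\langle v,\log\mu_0\rangle| : v\text{ an $i$-square in }S,\ i\in J\},$$

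with $R=0$ if there are no such squares. For strictly positive $\mu_0$, this is the largest change in the log-odds at a vertex that its non-neighbors can cause.

**Theorem 1** *Suppose that every $p_n$ is concentrated on $J$. Let $\mu$ be any of the distributions $\mu_n$ or $T_i\mu_n$ with $i\in J$. Then $\mu$ has support $S$ and*

$$\left|\log\frac{\mu(\omega)}{\mu_0(\omega)}\right|\le Q^3+QR\qquad(\omega\in S).$$

*In particular, $\mu\ge\delta^{3Q^3}$ on $S$, where $\delta=\min_S\mu_0$.*

PROOF: Apply Lemma 2 in $\mathbb R^S$ with $M=Q^3+2QR$. Suppose that $r$ is a maximizer at $y$ and that a square $v$ satisfies $|\langle v,\log y\rangle|\le R$. By (5),

$$|\langle v,r\rangle|\le\frac RM+\frac1{4q(r)}<\frac1{q(r)} .$$

Since $\langle v,r\rangle$ is an integer multiple of $1/q(r)$, it is zero.

Fix a maximizer $r_0$ at $\mu_0$. We have just shown that $r_0\perp V_i(S)$ for every $i\in J$. Let $\mathcal C$ be the set of distributions with support $S$ at which $r_0$ is a maximizer. It is convex and contains $\mu_0$.

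Let $\mu\in\mathcal C$ and $i\in J$, and let $r$ be a maximizer at $T_i\mu$. By Lemma 1, $\log T_i\mu\perp V_i(S)$, so $r\perp V_i(S)$ as well. As $T_i\mu-\mu\in V_i(S)$,

$$\Phi(T_i\mu)=\langle r,\mu\rangle-\psi(r)\le\langle r_0,\mu\rangle-\psi(r_0)=\langle r_0,T_i\mu\rangle-\psi(r_0).$$

Thus $T_i\mu\in\mathcal C$, and by convexity all the distributions in the statement lie in $\mathcal C$. By (5), the logarithms of any two elements of $\mathcal C$ differ by at most $M/8\le Q^3+QR$.

The last assertion is trivial if $|S|=1$. Otherwise $\delta\le\frac12$, so $\max(1,R)\le2\log(1/\delta)$. This gives $\mu\ge\delta^{1+2Q+2Q^3}\ge\delta^{3Q^3}$. $\square$

For constant $p>0$ and $\mu_0>0$, this proves the uniform lower bound on nonzero transition probabilities that is asserted in [7] as Condition (C).

## 2 THE LIMIT AND THE SPEED OF THE ALGORITHM

We need two more notions. The set of **neglected vertices** of a sequence $(p_n)$ is

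$$Z=\Big\{i:\sum_np_n(i)<\infty\Big\}.$$

Next, let $\pi$ be a Markov network with support $S$. In $L^2(\pi)$ put $W_i=\{v/\pi:v\in V_i(S)\}$ and $W=\sum_iW_i$. Let $P_i$ be the orthogonal projection onto $W_i^\perp$. For a strictly positive selection probability $p$, the operator $P=\sum_ip(i)P_i$ is positive semidefinite and preserves $W$. Let $\rho(\pi,p)$ be its largest eigenvalue on $W$, or $0$ if $W=\{0\}$. A vector fixed by $P$ is orthogonal to every $W_i$, so $\rho(\pi,p)<1$.

**Theorem 2** *Let $\mu_0$ be any distribution on $\Omega$.*

**(a)** *There is a unique Markov network $\pi$ minimizing $D(\mu_0\|\pi)$, and every Markov network $\nu$ satisfies*

$$D(\mu_0\|\nu)=D(\mu_0\|\pi)+D(\pi\|\nu).\tag{9}$$

*The clique marginals of $\pi$ are those of $\mu_0$. If $\mu_0$ is strictly positive, so is $\pi$, and $\pi$ has maximal entropy among all distributions with these marginals.*

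**(b)** *The CCA converges for every sequence $(p_n)$. Its limit is $\pi$ if $Z$ is empty, or if $\mu_0$ is strictly positive and $Z$ is a clique. Conversely, if all $p_n$ are strictly positive and $Z$ contains two nonadjacent vertices, then some strictly positive start has a limit that is not a Markov network.*

**(c)** *Let $p_n=p$, with $p_*=\min_ip(i)>0$. If $\delta=\min_\Omega\mu_0>0$, then for all $n\ge0$*

$$D(\mu_n\|\pi)\le\big(1-p_*\delta^K\big)^n\,D(\mu_0\|\pi)\le e^{-np_*\delta^K}\log d.\tag{10}$$

*For arbitrary $\mu_0$, the same bound holds for the sequence $(\mu_{d+n})_{n\ge0}$, with $\delta$ the smallest positive value of $\mu_d$.*

**(d)** *For $p_n=p$ strictly positive,*

$$\limsup_{n\to\infty}\|\mu_n-\pi\|^{1/n}\le\rho(\pi,p),$$

*and equality holds for some starting distribution with the same limit $\pi$.*

PROOF: *Step 1: convergence.* By Lemma 1, the supports of the $\mu_n$ increase. From some time on they equal a fixed set $S$, and from then on $S$ is $i$-closed whenever $p_n(i)>0$. We consider only such times in this step. Theorem 1 gives $m>0$ with $\mu_n\ge m$ on $S$.

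Let $\xi$ be an accumulation point, so that $\xi\ge m$ on $S$. Put $B=\{i:T_i\xi\ne\xi\}$. By continuity, there are $\varepsilon_0,\kappa>0$ such that $I_i(\mu)\ge\kappa$ whenever $i\in B$ and $D(\mu\|\xi)\le\varepsilon_0$.

For $i\notin B$, (3) gives $D(T_i\mu_n\|\xi)\le D(\mu_n\|\xi)$. For any $i$ with $p_n(i)>0$, we have $D(T_i\mu_n\|\xi)\le\log(1/m)$. So if $D(\mu_n\|\xi)\le\varepsilon_0$, convexity and (4) yield

$$\begin{aligned}D(\mu_{n+1}\|\xi)&\le D(\mu_n\|\xi)+\log(1/m)\sum_{i\in B}p_n(i)\\&\le D(\mu_n\|\xi)+C\big(H(\mu_{n+1})-H(\mu_n)\big),\end{aligned}\tag{11}$$

where $C=\kappa^{-1}\log(1/m)$.

The entropies increase to $H(\xi)$. Given $0<\varepsilon\le\varepsilon_0$, we can therefore choose $k$ with

$$D(\mu_k\|\xi)+C\big(H(\xi)-H(\mu_k)\big)\le\varepsilon .$$

Summing (11) inductively gives $D(\mu_n\|\xi)\le\varepsilon$ for all $n\ge k$. Hence $\mu_n\to\xi$, and $\operatorname{supp}\xi\supset\operatorname{supp}\mu_0$.

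By (4), $\sum_np_n(i)I_i(\mu_n)<\infty$. Thus $T_i\xi=\xi$ for all $i\notin Z$, and $\xi$ is a Markov network if $Z$ is empty.

Suppose instead that $\mu_0>0$ and $Z$ is a clique. Then $\xi>0$, and every nonadjacent pair has a member outside $Z$. Such a pair is therefore independent under $\xi$ given all other vertices. By the Hammersley–Clifford theorem, $\xi$ is again a Markov network.

*Step 2: the limit.* We argue as for the Pythagorean identities of [3]. Suppose that the limit $\xi$ is a Markov network, as it is for uniform selection. Let $\nu$ be a Markov network with $\operatorname{supp}\nu\supset\operatorname{supp}\mu_0$. By Lemma 1, all $\mu_n$ are supported in $\operatorname{supp}\nu$, and $\langle\mu_n,\log\nu\rangle$ is constant. Passing to the limit gives

$$D(\mu_0\|\nu)-D(\xi\|\nu)=H(\xi)-H(\mu_0).$$

Taking $\nu=\xi$ shows that the right side equals $D(\mu_0\|\xi)$, which is therefore at most $\log d$. This proves (9) with $\pi=\xi$ for these $\nu$. For all other Markov networks $\nu$, both sides of (9) are infinite.

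By (9), $\xi$ is the unique minimizer, so it does not depend on $(p_n)$. It has the clique marginals of $\mu_0$ by Lemma 1. If $\mu_0>0$, then $\log\pi$ is a sum of clique functions. Any $\mu$ with the same clique marginals then satisfies $H(\pi)-H(\mu)=D(\mu\|\pi)\ge0$. This proves (a) and the direct part of (b).

*Step 3: the converse in (b).* Let $i,j\in Z$ be nonadjacent. Choose nonzero functions $f$ on $\Omega_i$ and $g$ on $\Omega_j$, each with sum zero and absolute value at most $1$. For $0<\alpha<1$ put

$$\nu_\alpha=\frac{1+\alpha f(x_i)g(x_j)}d .$$

Both $T_i$ and $T_j$ send $\nu_\alpha$ to the uniform distribution, and all other $T_k$ fix it. Step $n$ thus multiplies $\alpha$ by $1-p_n(i)-p_n(j)$. Since $Z\ne\Lambda$, there is a third vertex, so these factors are positive. Their product is positive because $i,j\in Z$. The limit is some $\nu_\beta$ with $\beta>0$, and $T_i$ does not fix it.

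*Step 4: the global rate.* For constant $p>0$, the support grows strictly until it is $i$-closed for every $i$. This takes at most $d$ steps. It therefore suffices to prove (10) when $S=\operatorname{supp}\mu_0$ is already $i$-closed for every $i$, with $\delta=\min_S\mu_0$. We may assume $|S|\ge2$.

Put $V=\sum_iV_i(S)$, $m=\delta^{3Q^3}$, $\mu=\mu_n$ and $I=\max_iI_i(\mu)$. By Lemma 1, $\mu-\pi\in V$ and $\log\pi\perp V$.

Expand $\mu-\pi=\sum_l\lambda_lv_l$ in a basis of $V$ consisting of squares. These are integer vectors of Euclidean length $2$. Cramer's rule on a nonsingular maximal minor and Hadamard's inequality give $|\lambda_l|\le2^d\|\mu-\pi\|_1$. By Pinsker's inequality,

$$\sum_l|\lambda_l|\le d\,2^d\sqrt{2D(\mu\|\pi)} .$$

By Theorem 1, both $\mu$ and $T_i\mu$ are at least $m$ on $S$. We use the standard inequality $\|\sqrt\mu-\sqrt\nu\|_2^2\le D(\mu\|\nu)$. For every $i$-square $v$ in $S$ it gives

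$$|\langle v,\log\mu\rangle|=|\langle v,\log\mu-\log T_i\mu\rangle|\le\frac8{\sqrt m}\big\|\sqrt\mu-\sqrt{T_i\mu}\big\|_\infty\le8\sqrt{I/m}.$$

Finally,

$$D(\mu\|\pi)\le D(\mu\|\pi)+D(\pi\|\mu)=\sum_l\lambda_l\langle v_l,\log\mu\rangle .$$

These three estimates, together with $\delta\le\frac12$ and $128d^24^d\le2^{Q^3}$, show that

$$D(\mu\|\pi)\le128\,d^24^d\,I/m\le\delta^{-K}I .$$

By convexity and (3),

$$D(\mu_{n+1}\|\pi)\le D(\mu_n\|\pi)-p_*I\le(1-p_*\delta^K)\,D(\mu_n\|\pi).$$

This proves (c).

*Step 5: the asymptotic rate.* Write $\rho=\rho(\pi,p)$ and use the norm of $L^2(\pi)$. For small $h\in W$, formula (1) reads

$$\frac{T_i(\pi(1+h))}{\pi}=\frac{(1+E_\pi[h\mid a,b])\,(1+E_\pi[h\mid b,c])}{1+E_\pi[h\mid b]} .$$

Its linear part is $h'=E_\pi[h\mid a,b]+E_\pi[h\mid b,c]-E_\pi[h\mid b]$. This is a function of $(a,b)$ plus a function of $(b,c)$, so $h'\perp W_i$. Differentiating the relation $T_i\mu-\mu\in V_i(S)$ gives $h'-h\in W_i$. Hence $h'=P_ih$.

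For large $n$, the function $h_n=\mu_n/\pi-1$ lies in $W$, and

$$\|h_{n+1}-Ph_n\|\le C'\|h_n\|^2 .$$

As $h_n\to0$, the upper bound in (d) follows. Equality is automatic if $\rho=0$.

If $\rho>0$, start from $h_0=\tau u$, where $u\in W$ is a unit eigenvector for $\rho$. For sufficiently small $\tau>0$ we claim that $\|h_n-\tau\rho^nu\|\le\frac12\tau\rho^n$ for all $n$. Indeed, if this holds at all times $k<n$, then

$$\|h_n-\tau\rho^nu\|\le\sum_{k<n}\rho^{n-1-k}\,C'(2\tau\rho^k)^2\le\frac{4C'\tau^2\rho^{n-1}}{1-\rho}\le\tfrac12\tau\rho^n .$$

This run converges to $\pi$ at exactly the rate $\rho$. $\square$

## 3 Weakly Correlated Networks

The exponent $K$ is too large to say anything useful as $N$ grows. For small correlations we can determine the correct order in $N$. Let all states be $\pm1$, and write

$$\chi_A=\prod_{i\in A}x_i,\qquad \hat\mu(A)=E_\mu\chi_A .$$

The coupling and second moment methods used below are standard for Gibbs samplers [10]. The additional task here is to control the changing transition probabilities.

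**Theorem 3** *Let $G$ have degrees at most $\Delta$, where $\Delta\ge1$. Let $p_n(i)=1/N$ and $\varepsilon=2^{-\Delta}/(8\Delta)$. If $|\hat\mu_0(A)|\le\varepsilon$ for all $A\neq\emptyset$, then*

$$\|\mu_n-\pi\|_{TV}\le N e^{-n/(2N)} .$$

*For fixed $\Delta$, every such graph admits a start satisfying this hypothesis for which $\|\mu_n-\pi\|_{TV}=1-o(1)$ as $N\to\infty$, uniformly for $n\le\frac15N\log N$.*

PROOF: Let $\mathcal B$ be the closed convex set of distributions satisfying the hypothesis, and put $\sigma=2^\Delta\varepsilon\le\frac18$. The norm $\|\sum_Bf_B\chi_B\|_*=\sum_B|f_B|$ is submultiplicative and dominates the supremum norm. For $\mu\in\mathcal B$,

$$g_i^\mu:=E_\mu[x_i\mid x_{N_i}]=\frac{\sum_{B\subset N_i}\hat\mu(B\cup\{i\})\chi_B}{1+\sum_{\emptyset\ne B\subset N_i}\hat\mu(B)\chi_B}.$$

Both sums have norm at most $\sigma$. Expanding the reciprocal in a geometric series gives, for $\mu,\nu\in\mathcal B$,

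$$\|g_i^\mu\|_*\le\frac\sigma{1-\sigma}\le\frac1{7\Delta},\qquad \|g_i^\mu-g_i^\nu\|_*\le\frac{2^\Delta\|\hat\mu-\hat\nu\|_\infty}{(1-\sigma)^2}\le2^{\Delta+1}\|\hat\mu-\hat\nu\|_\infty .\tag{12}$$

Say that $i$ *acts on* $A$ if $i\in A$ and $A\not\subset N_i\cup\{i\}$. If $i$ does not act on $A$, then $T_i$ preserves $\hat\mu(A)$. If it does, then

$$\widehat{T_i\mu}(A)=\sum_{B\subset N_i}(g_i^\mu)_B\ \hat\mu\big((A\setminus\{i\})\triangle B\big),\tag{13}$$

and all the symmetric differences on the right are nonempty. By (12), $T_i$ preserves $\mathcal B$. Hence all $\mu_n$ lie in $\mathcal B$, and so does their limit $\pi$.

Put $\gamma_n=\|\hat\mu_n-\hat\pi\|_\infty$. If $i$ acts on $A$, then (12), (13) and $T_i\pi=\pi$ give

$$|\widehat{T_i\mu_n}(A)-\hat\pi(A)|\le\big(\tfrac17+2\sigma\big)\gamma_n\le\tfrac12\gamma_n .$$

The coefficients of $\mu_n$ and $\pi$ agree on cliques, and at least two vertices act on every other set. Therefore $\gamma_n\le2\varepsilon(1-1/N)^n$.

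Now run a chain $X_n$ with law $\mu_n$, using $g_i^{\mu_n}$, and a stationary Gibbs sampler $Y_n$ with law $\pi$. Select the same vertex in both and couple the new states optimally. Let $e_n=\max_i\Pr(X_n(i)\ne Y_n(i))$. If $i$ is selected, the new states differ with probability

$$\tfrac12E\big|g_i^{\mu_n}(X_n)-g_i^\pi(Y_n)\big|\le2^\Delta\gamma_n+\|g_i^\pi\|_*\,\Delta e_n\le\tfrac14(1-1/N)^n+\tfrac17e_n .$$

Thus

$$e_{n+1}\le\Big(1-\frac6{7N}\Big)e_n+\frac1{4N}\Big(1-\frac1N\Big)^n .$$

Induction gives $e_n\le(1-\frac1{2N})^n$, and a union bound over the vertices proves the upper bound.

For the lower bound, choose disjoint nonadjacent pairs $\{i,i'\}$ until only a clique remains. This yields $k\ge(N-\Delta-1)/2$ pairs. Take

$$\mu_0=2^{-N}\prod_{\{i,i'\}}(1+\varepsilon x_ix_{i'}).$$

By induction, $\hat\mu_n$ vanishes except on unions of pairs, and all $g_i^{\mu_n}$ are zero. A union of $l$ pairs has coefficient $\varepsilon^l(1-2l/N)^n$, so $\pi$ is uniform.

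The sum $\sum x_ix_{i'}$ has mean $k\varepsilon(1-2/N)^n$ under $\mu_n$ and mean $0$ under $\pi$. For $N\ge4$ its variance is at most $k$ under both, because $0\le1-4/N\le(1-2/N)^2$. For $n\le\frac15N\log N$, the difference of the means is at least of order $N^{3/5}$. Chebyshev's inequality completes the proof. $\square$

## 4 Examples And Conclusions

In the following examples all states are $\pm1$.

**Example 1: a power of $1/\delta$ is necessary.** Take the path $1-2-3-4-5$. Under $\nu$, let $x_1=x_2=x_4=x_5$ be a fair sign and $x_3$ an independent fair sign. Start from

$$\mu_0=(1-\varepsilon)\nu+\varepsilon\cdot\text{uniform},\qquad 0<\varepsilon\le\tfrac14,$$

so that $\delta=\varepsilon/32$. The limit $\pi$ is the Markov chain along the path with the same edge marginals. Hence $\pi(x_2=x_4)=\frac12$.

Realize the $\mu_n$ as the laws of a chain that redraws one vertex at each step. At all times $\Pr(x_1\ne x_2)=\varepsilon/2$. If $x_2$ changes in a step, it disagrees with $x_1$ before or after that step, so a change has probability at most $\varepsilon$. The same holds for $x_4$. Therefore

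$$\mu_n(x_2=x_4)\ge1-\varepsilon/2-2n\varepsilon .$$

For every selection rule, $\|\mu_n-\pi\|_{TV}\ge\frac14$ as long as $n\le1/(512\delta)$.

**Example 2: the order of the arguments of $D$ matters.** On the path $1-2-3$, let $\mu_0=(1+\alpha x_1x_3)/8$ with $0<\alpha<1$. Then $\pi$ is uniform, and $D(\pi\|\mu_0)=-\frac12\log(1-\alpha^2)$ is unbounded as $\alpha\to1$. Strictly positive product measures $\nu$ close to the point mass at $(1,1,1)$ have $D(\nu\|\mu_0)<\log8$. So $\pi$ need not minimize $D(\cdot\|\mu_0)$ among Markov networks.

**Example 3: parallel updating has a different limit.** On a single edge, the sequential algorithm fixes $(1+\alpha x_1x_2)/4$ for $0<\alpha<1$. Redrawing both vertices simultaneously replaces $\alpha$ by $\alpha^3$, so the parallel algorithm tends to the uniform distribution. The equality of the two limits stated in equation (15) of [7] therefore fails, and Theorem 2 does not extend to parallel updating.

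For every constant, strictly positive selection probability, then, the sequential CCA computes the maximum likelihood Markov network. The conservation of clique marginals is already visible in Table 2 of [7], where the event $A=B=0$ has probability $0.21188$, to five places, in both columns. We do not claim that the exponent $K$ is close to optimal, and its true growth with $N$ remains open. The variant in [7] that holds some confidence numbers fixed is not covered by our results.
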